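# Thin Margins: Tight $C\log C$ Bounds for Online Multi-Resource Slicing with Linear Costs, Fixed Densities and Small Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator that rents network slices sells bundles of $C$ resources to tenants who arrive online, and pays a linear cost for each resource. A tenant's value per unit of a requested resource, its earning density, lies in a known band. Zhao et al. state that the optimal competitive ratio for social welfare in this model is logarithmic in $C$. We show that in general no online algorithm attains their ratio, even a randomized and centralized one, and we determine what is attainable when demands are small. If every band is a single point, the worst-case optimal ratio is $(\frac32+o(1))C\ln C$. If these points also coincide, it is $(\frac12+o(1))C\ln C$. Posted prices attain both bounds. With unit densities and independent costs uniform on $(0,4/C)$, the optimal ratio is $\Theta(C)$ with high probability. For general bands, we characterize when a finite ratio exists. We find the ratio exactly when the bands share their lower end and each spans a factor of at least three.

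## 1 Introduction

Network slicing lets a mobile virtual network operator (MVNO) rent computation, storage and bandwidth to tenants in bundles. Tenants arrive one at a time, and each request must be answered before the next is seen. The MVNO therefore has to balance present sales against the capacity that more valuable tenants may need later.

For one resource this balance is well understood. Suppose that demands are small, the unit cost is $q$, and earning densities lie in $[\underline p,\overline p]$ with $q<\underline p$. Subtracting $q$ from every density gives an online knapsack problem, whose optimal ratio is $1+\ln\frac{\overline p-q}{\underline p-q}$ [2], [3]. For many resources without costs, the known ratios are logarithmic in the number of resources and in the spread of the densities [4], [5], [6].

Zhao et al. [1] combine the two settings. Resource $c$ has a unit cost $q_c$ and a density band $[\underline p_c,\overline p_c]$, with $0<q_c<\underline p_c$. Their Theorem 2 states that the posted price algorithm DPoS attains the ratio

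$$
\alpha_{\rm DPoS}=1+\ln\frac{\sum_c(\overline p_c-q_c)}{\min_c(\underline p_c-q_c)}, \tag{1}
$$

and that this ratio is optimal.

However, a bundle earns its value once and incurs the cost of every resource in it. Its profit margin can be tiny even when each cost is far below the corresponding density. When the densities are known exactly, each margin equals one minus a subset sum, and an online algorithm may have to reserve capacity for every scale at which these margins occur. We determine how expensive this can be, including the leading constants.

Our contributions are as follows. All lower bounds hold for randomized algorithms and for every bound on the demand size. All upper bounds assume small demands.

- **Fixed densities (Theorem 1).** When $\underline p_c=\overline p_c$ for all $c$, the worst-case optimal ratio is $\frac32C\ln C+O(C\ln\ln C)$. When the densities are also equal, it is $\frac12C\ln C+O(C\ln\ln C)$. On the hard setups (1) is $O(\ln C)$, so the true ratio is exponentially larger.
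- **General bands (Theorem 2).** A finite ratio exists if and only if no bundle admits arbitrarily small positive margins. If all $\underline p_c$ equal $L$ and all $\overline p_c\ge 3L$, the optimal ratio is (1) with its denominator replaced by $L-\sum_cq_c$. It is infinite when this number is not positive.
- **Random costs (Theorem 3).** With unit densities and independent costs uniform on $(0,4/C)$, the optimal ratio is $\Theta(C)$ with high probability. An exponential gap from (1) therefore needs no specially designed costs.

Sec. 2 states the model. Sec. 3 designs three pricing rules, and Sec. 4 proves the upper and lower bounds. Sec. 5 evaluates the bounds on small setups. Sec. 6 discusses related works and Sec. 7 concludes.

## 2 Problem Formulation

We use the model of [1] with linear costs. The resources are $\mathcal C=\{1,\dots,C\}$, each with capacity $1$. The MVNO knows the *setup* $\{q_c,\underline p_c,\overline p_c\}_{c\in\mathcal C}$, where $0<q_c<\underline p_c\le\overline p_c$.

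Tenant $n$ has a value $v_n>0$ and a nonzero demand vector $d_n\in[0,\varepsilon]^C$, where $\varepsilon\in(0,1]$ bounds the demand size. Its *bundle* $S_n$ is the support of $d_n$. Every tenant must be *admissible*, meaning that

$$
\underline p_c\le v_n/d_n^c\le\overline p_c\qquad\text{for all }c\in S_n .
$$

Its *net value* is $w_n=v_n-q\cdot d_n$ and its *margin* is $w_n/v_n$. It is *profitable* if $w_n>0$. Payments cancel in the social welfare, so the offline problem is

$$
\mathcal P_1:\quad\max_{x\in\{0,1\}^N}\ \sum_n w_nx_n\qquad\text{s.t.}\quad\sum_n d_n^cx_n\le1,\ \ \forall c\in\mathcal C .
$$

We write $\Theta_{\rm off}$ for its optimum and $\Theta_{\rm on}$ for the welfare of an online algorithm.

A setup has *fixed densities* if $\underline p_c=\overline p_c=p_c$ for every $c$. The margin then depends only on the bundle:

$$
m(S)=1-\sum_{c\in S}\rho_c,\qquad \rho_c=q_c/p_c .
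$$

It has *equal densities* if, in addition, all $p_c$ are the same. In that case we rescale money so that $p_c=1$.

**Table 1. Further notation.**

| Notation | Description |
|---|---|
| $y_c$ | Amount of resource $c$ rented out |
| $z_c$, $Z$ | Markup of resource $c$ over its cost, and $\sum_cz_c$ |
| $h_c$, $H$ | $\overline p_c-q_c$, and $\sum_ch_c$ |
| $A$ | Infimum of $w/\max_c d^c$ over admissible profitable tenants |
| $\mu(E)$ | Logarithmic measure $\int_E ds/s$ |
| $\delta$ | $1/\ln C$, used only when $C\ge3$ |

## 3 Algorithm Design

We first recall the dual bound for posted prices. We then describe the scales of the margins and use them to set the prices.

### 3.1 The Primal-Dual Approach

Our algorithms keep the take-it-or-leave-it protocol of [1]. Before tenant $n$ arrives, the MVNO posts the price $q_c+z_c^{(n-1)}$ for each resource. The tenant buys if and only if its utility is positive, that is, $w_n>z^{(n-1)}\cdot d_n$. Markups are nonnegative, never decrease, and change only after a sale. We omit the capacity check, since we will prove that capacities are never exceeded.

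**Proposition 1.** *If $z\ge0$ and $\psi_n\ge\max\{0,w_n-z\cdot d_n\}$ for all $n$, then $\Theta_{\rm off}\le\sum_n\psi_n+\sum_cz_c$. In particular, the protocol satisfies*

$$
\Theta_{\rm off}\le\Theta_{\rm on}+Z^{(N)}. \tag{2}
$$

*Proof.* For feasible $x$ we have $\sum_nw_nx_n\le\sum_n(\psi_n+z\cdot d_n)x_n\le\sum_n\psi_n+\sum_cz_c$. For (2), take $z=z^{(N)}$, with $\psi_n=w_n$ for buyers and $\psi_n=0$ for the other tenants. ∎

### 3.2 The Scales of the Margins

With fixed densities there can be exponentially many margins, spread over an arbitrarily wide range. Nevertheless, they fit in a few intervals of small logarithmic measure. Parts (i) and (iii) below are a form of Goemans's lemma on subset sums [8], [9]. Part (ii) shows that the same intervals also control fractional packings of bundles, which we need for the constant $\frac12$.

**Proposition 2.** *In a fixed-density setup, the bundles of positive margin can be divided into $r\le C+1$ levels. Level $k$ has numbers $0<a_k\le b_k$, both nondecreasing in $k$, with the following properties.*

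1. *(i) Every bundle $S$ of level $k$ has $a_k\le m(S)\le b_k$.*
2. *(ii) Any weights $x_S\ge0$ on the bundles of level $k$ satisfy $\sum_Sx_Sm(S)\le b_k\max_c\sum_{S\ni c}x_S$.*
3. *(iii) $\mu\big(\bigcup_k[a_k,b_k]\big)\le\Lambda$, where*

$$
\Lambda=(C+1)\ln\big(3\sqrt{2C}\big)+\tfrac12\ln C=\tfrac12C\ln C+O(C).
$$

*Proof.* In $\mathbb R^{C+1}$, put $\xi_S=(C^{-1/2},\mathbf 1_S)$ and $g=(C^{1/2},-\rho)$. Then $g\cdot\xi_S=m(S)$ and $\|\xi_S\|\le B$, where $B=\sqrt{2C}$.

List the bundles of positive margin in nondecreasing order of margin. Mark a bundle if its vector is outside the span of the earlier vectors. Let $S_1,\dots,S_r$ be the marked bundles, and let $V_k=\operatorname{span}(\xi_{S_1},\dots,\xi_{S_k})$. The level of a bundle is the number of marks up to and including its position in the list. Define

$$
a_k=m(S_k),\qquad b_k=B\,\|\operatorname{proj}_{V_k}g\|,\qquad b_0=0 .
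$$

Both sequences are nondecreasing. A bundle of level $k$ has $\xi_S\in V_k$ and $m(S)\ge a_k$.

For (ii), scale the weights so that $\max_c\sum_{S\ni c}x_S=1$. Bundles are nonempty, so $\sum_Sx_S\le C$. Hence $\xi=\sum_Sx_S\xi_S$ lies in $V_k$ and has $\|\xi\|^2\le C+C$. This gives $g\cdot\xi\le b_k$, which is (ii). Taking a single bundle completes (i).

For (iii), write $\xi_{S_k}=\xi'+\theta_ke_k$, where $\xi'\in V_{k-1}$, the unit vector $e_k$ is orthogonal to $V_{k-1}$, and $0<\theta_k\le B$. Since $\|\xi'\|\le B$, we have $\theta_k|g\cdot e_k|\le a_k+b_{k-1}$. Thus

$$
b_k\le b_{k-1}+B|g\cdot e_k|\le\frac{3B}{\theta_k}\max\{a_k,b_{k-1}\}.
$$

The part of $[a_k,b_k]$ not covered by earlier intervals lies in $[\max\{a_k,b_{k-1}\},b_k]$. Its measure is therefore at most $\ln(3B/\theta_k)$.

By the Cauchy–Binet formula, $\prod_k\theta_k^2$ is the sum of the squared $r\times r$ minors of the matrix with rows $\xi_{S_k}$. Some minor is nonzero, and each minor is an integer or an integer times $C^{-1/2}$. Hence $\prod_k\theta_k\ge C^{-1/2}$, and summing over $k$ gives (iii). ∎

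### 3.3 The Dynamic Pricing Rules

Each rule has its own rate parameter $\beta$.

**Rule 1 (fixed densities).** The markup grows exponentially near the intervals $[a_k,b_k]$ and crosses the gaps between them quickly. Let $\eta=\delta/C$ and $E=\bigcup_k[\eta a_k,2b_k]$. For $0\le s\le 2b_r$, define

$$
G(s)=\mu\big(E\cap(0,s]\big)+\sum_{k=1}^r\min\Big\{1,\frac s{\eta a_k}\Big\},\qquad\beta=G(2b_r).
$$

The function $G$ is continuous and piecewise smooth, with $G(0)=0$. For every $k$,

$$
G'(s)\ge\frac1{s+\eta a_k}\qquad\text{for almost all }s\in(0,2b_k). \tag{3}
$$

In particular, $G$ is invertible. The markup is $z_c=p_c\,G^{-1}(\beta y_c)$.

**Rule 2 (equal densities).** Here all resources cross a gap together. Put

$$
K=\ln\frac{4C}\delta,\qquad\Gamma=\ln C+\Lambda+(C+1)\Big(7+\ln\frac{2K}\delta\Big),\qquad\beta=\Gamma+1 .
$$

Start from $z_c=\delta a_1/C$. After a sale with demand $d$ and net value $w$, compute

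$$
z_c'=(1+\beta d^c)z_c+\frac{\delta\beta}C\,z\cdot d,\qquad Z'=\sum_cz_c',\qquad z_c''=\Big(1+\frac{\delta\beta w}{Z'}\Big)z_c' .
$$

The new markups are $z''$. Since the densities are fixed, the MVNO can compute $w$ from $d$. The first step resembles the fixed-share update of [11]. The second raises all markups by a common factor.

**Rule 3 (any setup with $A>0$).** For $\varepsilon<1$, put $\alpha_0=1+\ln(H/A)$ and $\beta=\alpha_0/(1-\varepsilon)$. Single-resource tenants show that $A\le H$, so $\alpha_0\ge1$. The markup is $z_c=h_ce^{\beta y_c-\alpha_0}$.

## 4 Theoretical Analysis

**Definition 1.** Fix a setup and $\varepsilon$. An online algorithm is *$\alpha$-competitive* if it always respects the capacities and $\Theta_{\rm off}\le\alpha\,\mathbb E[\Theta_{\rm on}]$ on every fixed arrival sequence. The algorithm may be randomized and may see $(v_n,d_n)$ on arrival. Let $\alpha^\star_\varepsilon$ be the infimum of the attainable ratios. The *optimal ratio* of the setup is $\alpha^\star=\lim_{\varepsilon\to0}\alpha^\star_\varepsilon$.

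Decreasing $\varepsilon$ only restricts the adversary. A lower bound on $\alpha^\star$ therefore holds for every $\varepsilon$.

### 4.1 Upper Bounds

**Proposition 3.** *For fixed densities, $C\ge3$ and $\beta\varepsilon\le\frac13$, Rule 1 respects the capacities and has ratio at most $1+(1+\delta)\beta e^{\beta\varepsilon}$. Moreover,*

$$
\beta\le\tfrac32C\ln C+C\ln\ln C+O(C).
$$

*Proof.* Proposition 2(iii) gives $\beta\le\Lambda+r\ln(2/\eta)+r$, which is the stated bound.

Consider a buyer $(v,d)$ whose bundle $S$ has level $k$. Write $s_c=z_c/p_c$, so that $G(s_c)=\beta y_c$. The purchase means that $\sum_{c\in S}s_c<m(S)\le b_k$. For $c\in S$, put

$$
s_c^+=s_c+(e^{\beta d^c}-1)(s_c+\eta a_k).
$$

Since $e^{1/3}<\frac32$, we have $s_c^+\le2b_k$. By (3), $G(s_c^+)\ge G(s_c)+\beta d^c=\beta(y_c+d^c)$. Hence $y_c+d^c\le1$, and the new value of $s_c$ is at most $s_c^+$.

We have $p_cd^ca_k=va_k\le w$. So $z_c$ increases by at most $\beta e^{\beta\varepsilon}(z_cd^c+\eta w)$. Summing over $c\in S$ and using $z\cdot d<w$, we find that $Z$ increases by at most $(1+\delta)\beta e^{\beta\varepsilon}w$. Since $Z^{(0)}=0$, the ratio follows from (2). ∎

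**Proposition 4.** *For equal densities, $C\ge3$ and $\varepsilon\le\beta^{-2}$, Rule 2 respects the capacities and has ratio at most*

$$
1+\frac{1+2\delta}{1-\delta}\,\beta=\tfrac12C\ln C+O(C\ln\ln C).
$$

*Proof.* A buyer has $d=v\mathbf 1_S$ and $w=vm(S)>z\cdot d$. Its purchase changes the total markup from $Z$ to $Z''$, where

$$
Z'=Z+(1+\delta)\beta\,z\cdot d,\qquad Z''=Z'+\delta\beta w. \tag{4}
$$

*Welfare.* By (4), $Z^{(N)}-Z^{(0)}\le(1+2\delta)\beta\Theta_{\rm on}$. If every profitable tenant buys, then $\Theta_{\rm on}\ge\Theta_{\rm off}$. Otherwise some profitable tenant declines, so $Z^{(N)}\ge a_1$ and $Z^{(0)}\le\delta Z^{(N)}$. The ratio then follows from (2).

*Capacity.* The inequality $z_c\ge\frac{\delta Z}{(1+\delta)C}$ holds initially, and both steps of the update preserve it. Thus $z_c\ge\delta Z/(2C)$ at all times.

For a sale, let $\gamma=\ln(Z'/Z)$. Since $z\cdot d\le\min\{vZ,w\}$ and $\beta v\le\frac12$,

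$$
\gamma\le2\beta\min\{v,\,w/Z\},\qquad Z'\le2Z. \tag{5}
$$

The sale multiplies the share $z_c/Z$ by at least $(1+\beta d^c)e^{-\gamma}$. This share starts at $1/C$ and never exceeds $1$. Summing over all sales gives

$$
\sum\ln(1+\beta d^c)\le\ln C+\sum\gamma. \tag{6}
$$

To bound $\sum\gamma$, classify each sale of level $k$ by the value of $Z$ just before it.

- *Early sales: $Z\le\delta a_k$.* By (4), each raises $Z$ by at least $\delta a_k\beta v$. So the early sales of level $k$, excluding the last, have $\sum\beta v\le1$. Including the last and using (5), they contribute at most $3$.

- *Middle sales: $\delta a_k<Z\le Kb_k$.* Over all levels, the intervals $[Z,Z']$ of these sales have disjoint interiors and lie in $\bigcup_k[\delta a_k,2Kb_k]$. Since $\gamma=\mu([Z,Z'])$, they contribute at most $\Lambda+r\ln(2K/\delta)$ in total.

- *Late sales: $Z>Kb_k$.* Just before a late sale of level $k$ that uses $c$, we have $\delta b_k/(2C)\le z_c<m(S)\le b_k$. The sale multiplies $z_c$ by at least $1+\beta v$. Treating the last such sale separately, these sales satisfy
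$$
\sum\ln(1+\beta v)\le\ln(2C/\delta)+\ln2=K .
$$
As $\ln(1+x)\ge x/2$ on $[0,1]$, the late sales of level $k$ use at most $2K/\beta$ of any resource. By Proposition 2(ii), their total net value is at most $2Kb_k/\beta$. By (5), they contribute at most $4$.

The right side of (6) is therefore at most $\Gamma$. Using $\ln(1+x)\ge x/(1+x)$, we obtain $\beta y_c\le(1+\beta\varepsilon)\Gamma\le\beta$. ∎

**Proposition 5.** *If $A>0$, Rule 3 respects the capacities and has ratio at most $\beta e^{\beta\varepsilon}$. Hence $\alpha^\star\le1+\ln(H/A)$.*

*Proof.* A sale that uses $c$ has $z_cd^c<w\le h_cd^c$. Thus $y_c<1-\varepsilon$ before the sale, and the capacities hold.

Initially $Z=A/e$. While $Z<A$, every profitable tenant buys, because $z\cdot d<A\max_cd^c\le w$. If $Z$ never reaches $A$, the algorithm is optimal. Otherwise let $k$ be the first index with $Z^{(k)}\ge A$. With $\kappa=e^{\beta\varepsilon}$, we have $Z^{(k)}\le\kappa A$.

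For each buyer define

$$
\pi_n=\begin{cases}z^{(k)}\cdot d_n/\kappa,&n\le k,\\ z^{(n-1)}\cdot d_n,&n>k.\end{cases}
$$

In both cases $\pi_n\le\min\{w_n,z^{(N)}\cdot d_n\}$. So Proposition 1 applies to $z^{(N)}$, with $\psi_n=w_n-\pi_n$ for buyers and $\psi_n=0$ otherwise.

At time $k$, the inequality $s-1\ge1-e^{1-s}$ gives

$$
\sum_cz_c(\beta y_c-1)\ge Z^{(k)}-He^{1-\alpha_0}=Z^{(k)}-A\ge0 .
$$

Hence $Z^{(k)}\le\beta\kappa\sum_{n\le k}\pi_n$. Each later sale raises $Z$ by at most $\beta\kappa\pi_n$. Summing over buyers,

$$
\Theta_{\rm off}\le\sum(w_n-\pi_n)+\beta\kappa\sum\pi_n\le\beta\kappa\,\Theta_{\rm on}.\qquad∎
$$

### 4.2 Lower Bounds

Fix a probability vector $\lambda$ on the resources. For $t>0$, a *$t$-batch* is a finite set of admissible tenants, of any size, such that:

- their total demand is at most $1$ on every resource;
- their total net value is $t$;
- each of them satisfies $w=t\,\lambda\cdot d$.

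The next statement is the classical increasing-values argument [3], [7], applied to the weighted capacity $\lambda\cdot y$.

**Proposition 6.** *Let $0=t_0<t_1<\dots<t_J$. If $t_j$-batches exist for $j=1,\dots,J$ with the same $\lambda$, then*

$$
\alpha^\star\ge\sum_{j=1}^J\Big(1-\frac{t_{j-1}}{t_j}\Big). \tag{7}
$$

*Proof.* Split each tenant into equal pieces with demands at most $\varepsilon$, and present the batches in order. Let $W_j$ be the expected welfare of an $\alpha$-competitive algorithm after batch $j$, with $W_0=0$. The input may stop there, so $W_j\ge t_j/\alpha$. Therefore

$$
1\ge\mathbb E[\lambda\cdot y]=\sum_{j=1}^J\frac{W_j-W_{j-1}}{t_j}=\frac{W_J}{t_J}+\sum_{j=1}^{J-1}W_j\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)\ge\frac1\alpha\sum_{j=1}^J\Big(1-\frac{t_{j-1}}{t_j}\Big).\qquad∎
$$

We next construct costs whose margins approximate many long, widely separated arithmetic progressions. The construction is in the spirit of those of Håstad [10] and Goldmann (see [9]).

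Identify each integer $T\in\{0,\dots,\ell-1\}$ with the set of positions of the ones in its binary expansion. This family of sets is closed under taking subsets. For $T\ge1$, let $J_T=2^{|T|-1}$.

**Proposition 7.** *Fix $\ell\ge2$. For every $R\ge2$ there are shares $\rho_c\in(0,\frac12]$ on $\ell+2$ resources, a number $M_R>0$, and bundles $S_{T,j}$ for $1\le T<\ell$ and $1\le j\le J_T$, with the following properties. All these bundles contain a common resource, and*

$$
m(S_{T,j})=(j+o(1))\,R^T/M_R\qquad\text{as }R\to\infty .
$$

*Moreover, $\sum_{T=1}^{\ell-1}\ln J_T\ge\frac12\ell\ln\ell-2\ell$.*

*Proof.* For a function $f$ on $\{0,\dots,\ell-1\}$, define its Möbius coefficients and a linear form $F$ by

$$
\hat f(T)=\sum_{X\subseteq T}(-1)^{|T\setminus X|}f(X),\qquad F(f)=\sum_{T=0}^{\ell-1}R^T\hat f(T)=\sum_X\omega_Xf(X).
$$

Each coefficient $\omega_X$ is a nonempty signed sum of distinct powers of $R$, so it is nonzero.

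Exactly $J_T$ subsets of $T$ have size congruent to $|T|$ modulo $2$. Choose $j$ of them. Let $f_{T,j}(X)=1$ if $X\cap T$ is a chosen subset, and let $f_{T,j}(X)=0$ otherwise. Then $\hat f_{T,j}(T)=j$.

If $T'\not\subseteq T$, toggling one element of $T'\setminus T$ cancels the terms of $\hat f_{T,j}(T')$ in pairs. Every proper subset of $T$ is a smaller integer than $T$. Hence $F(f_{T,j})=jR^T+O(R^{T-1})$.

Let $M_R=2\sum_X|\omega_X|$ and $P=\{X:\omega_X>0\}$. Create one resource of share $\rho_X=|\omega_X|/M_R$ for each $X$. Add two *anchor* resources, each of share $\frac12(1-\sum_{X\in P}\rho_X)$. All shares lie in $(0,\frac12]$.

Let $Y$ be the support of $f_{T,j}$. Let $S_{T,j}$ consist of both anchors and the symmetric difference $P\triangle Y$. Then

$$
m(S_{T,j})=\sum_{X\in P}\rho_X-\sum_{X\in P\triangle Y}\rho_X=\frac{F(f_{T,j})}{M_R}.
$$

Finally, each binary position $i$ with $0\le i<\lfloor\log_2\ell\rfloor$ belongs to at least $\ell/2-2^i$ of the sets $T$. Thus $\sum_T|T|\ge\frac\ell2\log_2\ell-\frac32\ell$. The last claim follows because $\frac52\ln2<2$. ∎

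**Proposition 8.** *Let $\ell\ge2$ and $D\ge1$ be integers.*

*(a) Some equal-density setup with $\ell+2$ resources has $\alpha^\star\ge\frac12\ell\ln\ell-2\ell$.*

*(b) Some fixed-density setup with $\ell+2+D$ resources and densities in $\{1,D\}$ has*

$$
\alpha^\star\ge(\ell-1)\ln D+\tfrac12\ell\ln\ell-2\ell .
$$

*In both setups, $q_c\le p_c/2$ for all $c$.*

*Proof.* Write $\mathcal H(J)=\sum_{j=1}^J1/j$, and recall that $\mathcal H(J)>\ln J+\frac12$.

(a) Use the shares of Proposition 7 as costs, and put all of $\lambda$ on one anchor. The tenant with value $1$ and demand $\mathbf 1_{S_{T,j}}$ is an $m(S_{T,j})$-batch. Order the batches by $T$ and then by $j$. For large $R$, their values are positive and increasing.

As $R\to\infty$, the term of batch $(T,j)$ in (7) tends to $1/j$, including when $j=1$. So the sum tends to $\sum_T\mathcal H(J_T)>\sum_T\ln J_T$, and a sufficiently large $R$ proves (a).

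(b) Give the resources of Proposition 7 density $D$ and costs $D\rho_c$. Add a *pool* of $D$ resources, arranged in a cycle, each with density $1$ and a small cost $\tau>0$. Let $\lambda$ be uniform on the pool.

For $1\le i\le D$, batch $(T,j,i)$ has $D$ tenants, one for each starting point on the cycle. Each has value $1/i$. It demands $1/i$ of each of $i$ consecutive pool resources, and $1/(iD)$ of each resource in $S_{T,j}$.

These tenants are admissible. Together they use exactly $1$ of each pool resource and at most $1/i$ of any other resource. They have equal net values, and each has $\lambda\cdot d=1/D$. For small $\tau$, they therefore form a $t$-batch with

$$
t=\frac{D\,m(S_{T,j})}i-D\tau .
$$

For $T=1,\dots,\ell-1$ in turn, present the batches

$$
(j,i)=(1,D),(1,D-1),\dots,(1,1),(2,1),\dots,(J_T,1).
$$

Their values increase when $R$ is large and $\tau$ is small. Let $\tau\to0$ and then $R\to\infty$. The terms of (7) belonging to $T$ then sum, in the limit, to

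$$
\mathcal H(D)+\mathcal H(J_T)-1>\ln D+\ln J_T .
$$

Summing over $T$ proves (b) for suitable $R$ and $\tau$. ∎

### 4.3 The Optimal Competitive Ratios

**Theorem 1.** *Over setups with $C$ resources, as $C\to\infty$,*

$$
\sup_{\text{fixed densities}}\alpha^\star=\tfrac32C\ln C+O(C\ln\ln C),\qquad\sup_{\text{equal densities}}\alpha^\star=\tfrac12C\ln C+O(C\ln\ln C).
$$

*Deterministic posted prices attain both bounds whenever $\varepsilon\le C^{-3}$. The lower bounds hold on setups with $\alpha_{\rm DPoS}\le1+\ln(2C^2)$.*

*Proof.* The upper bounds follow from Propositions 3 and 4, since $\beta=O(C\ln C)$ in both.

For equal densities, apply Proposition 8(a) with $\ell=C-2$. For fixed densities, apply Proposition 8(b) with $D=\lceil C/\ln C\rceil$ and $\ell=C-2-D$. This gives $\frac32C\ln C-C\ln\ln C-O(C)$. In both constructions $H\le C^2$ and $p_c-q_c\ge\frac12$, which bounds (1). ∎

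We now allow general bands. Call a bundle $S$ *critical* if

$$
\sum_{c\in S}\frac{q_c}{\overline p_c}<1\le\sum_{c\in S}\frac{q_c}{\underline p_c}.
$$

**Theorem 2.** *(a) A setup has $\alpha^\star<\infty$ if and only if it has no critical bundle.*

*(b) Suppose that $\underline p_c=L$ and $\overline p_c\ge3L$ for all $c$, and put $Q=\sum_cq_c$. If $Q\ge L$, then $\alpha^\star=\infty$. If $Q<L$, then*

$$
\alpha^\star=1+\ln\frac{\sum_c(\overline p_c-q_c)}{L-Q},
$$

*and Rule 3 attains this ratio as $\varepsilon\to0$.*

*Proof.* (a) The margins of the admissible tenants with bundle $S$ fill the interval

$$
\Big[1-\sum_{c\in S}q_c/\underline p_c,\ \ 1-\sum_{c\in S}q_c/\overline p_c\Big].
$$

If no bundle is critical, the positive margins are bounded away from zero. Then $A>0$, and Proposition 5 applies.

If $S$ is critical, take tenants with bundle $S$ whose positive margins tend to zero. Scale each so that its largest demand is $1$. Along a subsequence, this demand is on the same resource $c$. Put all of $\lambda$ on $c$. Each of these tenants is then a $w$-batch, and $w\to0$ because $v\le\overline p_c$. For every $J$ we can select $J$ of them with $t_{j-1}\le t_j/2$. Proposition 6 gives $\alpha^\star\ge J/2$.

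(b) If $Q\ge L$, take a minimal bundle with $\sum_{c\in S}q_c\ge L$. This sum is below $2L$, so the bundle is critical.

Suppose that $Q<L$. Every margin is at least $1-Q/L$, so $A\ge L-Q$. Proposition 5 gives the upper bound.

For the lower bound, let $\lambda_c=h_c/H$. Fix $s\in[(L-Q)/H,1]$ and put $\tilde p_c=q_c+sh_c$. Then $\tilde p_c\le\overline p_c$ and $\sum_c\tilde p_c\ge L$. We divide the entire capacity among admissible tenants whose values are $v=\tilde p\cdot d$. Such tenants form an $sH$-batch.

Call $c$ *cheap* if $\tilde p_c<L$. Any amount of a resource that is not cheap can go to a single-resource tenant. It remains to place the cheap resources, if there are any. Let $\sigma$ be the sum of $\tilde p_c$ over them.

- If $\sigma\ge L$, greedily form groups of cheap resources with sums in $[L,2L)$, and add any remainder to one group. Give each group in full to one tenant. All densities of that tenant lie in $[L,3L]$.

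- If $0<\sigma<L$, some resource $b$ is not cheap. Any cheap resource $c$ gives $s<\frac{L-q_c}{3L-q_c}\le\frac13$. Hence $\tilde p_b\le\frac13\overline p_b+\frac23q_b\le\frac59\overline p_b$. Give one tenant all the cheap resources and the amount $x=\min\{1,2L/\tilde p_b\}$ of $b$. Its value $v=\sigma+x\tilde p_b$ lies in $[L,3L]$, and this is its density on each cheap resource. If $x=1$, it is also its density on $b$. Otherwise that density is $\tilde p_b(1+\frac\sigma{2L})$, which lies in $[L,\frac56\overline p_b]$.

Thus a $t$-batch exists for every $t\in[L-Q,H]$. Along finer and finer partitions of this interval, (7) tends to $1+\ln\frac H{L-Q}$. ∎

For random costs we use Lueker's theorem [12], in the form proved in [13, Theorem 1]. There is an absolute constant $\kappa_0>0$ with the following property. Let $\zeta\in(0,\frac13)$ and $\ell\ge\kappa_0\ln(1/\zeta)$, and let $X_1,\dots,X_\ell$ be independent and uniform on $[-1,1]$. Then, with probability at least $1-\zeta$, every point of $[-1,1]$ is within $\zeta$ of a subset sum of the $X_i$.

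**Theorem 3.** *Let all densities equal $1$, and let the costs be independent and uniform on $(0,4/C)$, where $C>8$. Then $\alpha_{\rm DPoS}\le1+\ln(2C)$, whereas $\alpha^\star=\Theta(C)$ with probability $1-e^{-\Omega(C)}$.*

*Proof.* The first claim holds because $q_c\le\frac12$.

Each bundle has $0<m(S)<4^{-C}$ with probability at most $C4^{-C}$. By a union bound, $A\ge4^{-C}$ with probability at least $1-C2^{-C}$. Proposition 5 then gives $\alpha^\star=O(C)$.

For the lower bound, write $q_c=4u_c/C$ and $u(S)=\sum_{c\in S}u_c$. Let $\ell=\lfloor C/8\rfloor$ and $\zeta=e^{-\ell/\kappa_0}$, with $C$ large. Attach independent uniform signs to $u_1,\dots,u_\ell$ to obtain $X_1,\dots,X_\ell$, and let $I$ be the set of indices with a negative sign. For $Y\subseteq\{1,\dots,\ell\}$,

$$
u(Y\triangle I)=u(I)+\sum_{c\in Y}X_c .
$$

By Lueker's theorem, with probability at least $1-\zeta$ these sums approximate every point of $[u(I)-1,u(I)+1]$ to within $\zeta$.

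By Hoeffding's inequality, $\sum_{c>\ell}u_c\ge C/4$ with probability $1-e^{-\Omega(C)}$. Also $u(I)\le C/8<C/4-1$. So some nonempty initial segment $I'$ of $\{\ell+1,\dots,C\}$ satisfies $C/4-1\le u(I)+u(I')\le C/4$.

On these events, for every $x\in[0,1]$ there is a bundle $S\supseteq I'$ with $|\frac C4m(S)-x|\le\zeta$. Take $x=4^{-i}$ for all integers $i\ge0$ with $4^{-i}\ge3\zeta$. This gives $\Omega(C)$ bundles whose positive margins differ successively by factors of at least $2$. All of them contain resource $\ell+1$. Putting $\lambda$ on that resource, Proposition 6 gives $\alpha^\star=\Omega(C)$. ∎

## 5 Numerical Results

The numbers in this section are evaluations of the bounds above, and involve no simulation.

**Two resources.** Let both densities be $1$ and both costs be $0.45$, and take $\lambda=(\frac12,\frac12)$. A tenant that rents both resources in full is a $0.1$-batch. Two tenants that each rent one resource in full form a $1.1$-batch. Hence $\alpha^\star\ge21/11>1.90$, while (1) equals $1+\ln2<1.70$.

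**Three resources.** Table 2 compares (1) with Theorem 2(b).

**Table 2. Ratios for $C=3$, bands $[1,6]$ and a common cost $q$.**

| $q$ | $0.10$ | $0.30$ | $0.33$ | $0.50$ |
|---|---|---|---|---|
| $\alpha_{\rm DPoS}$ | $3.98$ | $4.20$ | $4.23$ | $4.50$ |
| $\alpha^\star$ | $4.23$ | $6.14$ | $8.44$ | $\infty$ |

**The default costs of [1].** The experiments of [1] take $C=3$ and draw each $q_c/\underline p_c$ uniformly from $[\frac16,\frac56]$. For independent draws, these shares sum to at least $1$ with probability $1-\frac16(\frac34)^3=\frac{119}{128}$. In that event, a minimal bundle whose shares reach $1$ is critical, provided that $\overline p_c\ge2\underline p_c$ for all $c$. No algorithm then has a finite ratio. This worst-case statement does not contradict the average performance reported in [1].

## 6 Related Works

**Allocation with costs.** Blum et al. [16] and Huang and Kim [17] study online welfare maximization with increasing marginal costs. Tan et al. treat one capacity-limited resource with linear or strictly convex cost [2], and bundles with strictly convex costs [18]. The model studied here is that of Zhao et al. [1]. The proof of their Theorem 1 assumes that every tenant is served while the prices equal $\underline p_c$. However, a tenant with these densities on two resources is quoted twice its value. Our lower bounds show that no change of algorithm can restore (1) in general.

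**Online packing.** Exponential prices and their primal-dual analysis go back to Awerbuch, Azar and Plotkin [14] and to Buchbinder and Naor [4], and all three of our rules build on them. Yang et al. [5] and Sun et al. [6] give order-optimal logarithmic ratios for multidimensional knapsack problems. Applied to net values, such bounds depend on the smallest positive margin, which can be arbitrarily small for a given $C$. Theorem 1 has no such dependence. For a known finite set of fares, Ball and Queyranne [7] show that the sum in (7) is the optimal ratio for one resource, and Ma and Simchi-Levi [15] obtain tight ratios for matching. We know of no earlier result giving the order $C\log C$, or either leading constant, for bundles with linear costs.

**Subset sums.** A sequence of subset sums of $n$ reals that is positive and at least doubles at each step has maximum length $\frac12n\log_2n\pm O(n\log\log n)$; see [8], [9] and the account in [19]. The upper bound is due to Goemans. The matching construction is credited to Goldmann and builds on Håstad's work on threshold gates [10]. This phenomenon is the source of our constant $\frac12$, and we claim no novelty for it. Sharp competitive ratios require more than a doubling sequence, since an exactly doubling step contributes only $\frac12$ to (7), compared with its logarithmic length $\ln2$. The further ingredients are the arithmetic progressions of Proposition 7, the pool of Proposition 8, and the prices that match them.

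## 7 Concluding Remarks

For one resource, a linear cost only shifts the density band. For bundles with fixed densities and small demands, linear costs make the worst-case optimal ratio $(\frac32+o(1))C\ln C$, or $(\frac12+o(1))C\ln C$ when the densities are equal. Posted prices attain both bounds. By Proposition 5, the hard setups necessarily contain bundles with exponentially thin margins.

Two questions remain open. We have not determined the exact ratio for arbitrary unequal bands. Our construction of the levels also enumerates all bundles, and we do not know whether the constant $\frac32$ can be attained in polynomial time.
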